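\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{game}[theorem]{Game}
\surroundwithmdframed[linewidth=0.6pt]{game}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Do}{\Delta^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{When Bayes is exactly minimax: martingales, entropy,\\ and the value of the concentration game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
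\maketitle

\begin{abstract}
In the concentration game, nature's move is limited by a cumulant budget under the learner's own mixture, and regret is measured against a relative-entropy ball of radius $\Gamma$ around a prior $\pi$.
With total budget $V$, Bayesian updating at the tuned scale holds the regret to $2\sqrt{\Gamma V}$.
For an unrestricted learner the value was known in closed form only in two one-round cases, and in both this bound is loose.
We ask when it is exact, and find that the answer is governed by the Shannon entropy $H(\pi)$ of the prior.
If $\Gamma\le H(\pi)-\log 24$, the value equals $2\sqrt{\Gamma V}$, with no error term, for every horizon and every division of the budget among the rounds.
Nature then has a strategy to which Bayesian updating is the only best reply.
If $\Gamma\ge H(\pi)$, the value is strictly smaller.
For a uniform prior on $K$ actions and many equal rounds, the transition is at exactly $\log(K/2)$.
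These results follow from a criterion valid for all parameters: the bound is attained if and only if some martingale of posteriors spends every round's budget and ends at relative entropy $\Gamma$ from the prior.
With at least three actions, the radii $\Gamma$ that pass this test always form a nonempty interval.
\end{abstract}

\section{Introduction}

We show that Bayesian updating is an exact minimax strategy of a finite sequential game, at every horizon, as soon as the entropy of the prior exceeds the comparator budget by an absolute constant.
The game is the concentration game of Balsubramani~\cite{B26}.
That paper derives the Bayes play as an \emph{equalizer}: under it, a log-partition potential grows by the same amount however nature spends its budget.
Equalizing gives an upper bound on regret, but another learner might do better.
The evidence in~\cite{B26} points to a loose bound.
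The value is computed there in two one-round cases, and at the tuned scale it falls below the bound in both.
Longer horizons are left open.

We ask for which priors, comparator classes and budgets the equalizer's bound is the true value.
It turns out that there is a threshold, and that both solved cases lie beyond it.

\subsection{The game and the central question}

Let $\Delta$ be the probability simplex on $K\ge2$ actions, and let $\Do$ be its set of strictly positive points.
Logarithms are natural, $H$ is Shannon entropy, and $h$ is the binary entropy function.
Operations on vectors are coordinatewise.

\begin{game}[Fixed-scale concentration game {\cite[Game 3.1]{B26}}]
\label{game:main}
The data are a prior $\pi\in\Do$, a comparator budget $\Gamma\ge0$, a scale $\eta>0$, and caps $q_1,\dots,q_T>0$ with sum $V$. In round $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item The learner announces any $p_t\in\Delta$.
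\item Nature answers with $z_t\in\R^K$ such that $\ip{p_t}{z_t}=0$ and $\eta^{-2}\log\ip{p_t}{e^{\eta z_t}}\le q_t$.
\end{enumerate}
With $S_t:=z_1+\dots+z_t$, the learner finally pays
\[
L_\Gamma(S_T):=\max\{\ip{\nu}{S_T}:\nu\in\Delta,\ \KL(\nu\|\pi)\le\Gamma\}.
\]
The value is $\Val:=\inf_{p_1}\sup_{z_1}\cdots\inf_{p_T}\sup_{z_T}L_\Gamma(S_T)$.
\end{game}

The entry $z_t(i)$ is the round's regret against action $i$, so the payment is the worst regret over a relative-entropy ball.
The Bayes or \emph{Gibbs} play is $p_t\propto\pi e^{\eta S_{t-1}}$. It guarantees the \emph{Bellman bound} \cite[Theorem 3.2]{B26}
\begin{equation}\label{eq:bellman}
\Val\le\frac{\Gamma}{\eta}+\eta V .
\end{equation}
At the \emph{tuned scale} $\eta=\sqrt{\Gamma/V}$ the right side is $2\sqrt{\Gamma V}$.
Our question is when \eqref{eq:bellman} is an equality.

\subsection{Main results}

The main result is that, at the tuned scale,
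\begin{equation}\label{eq:headline}
\Val=2\sqrt{\Gamma V}\quad\text{if }0<\Gamma\le H(\pi)-\log24,
\qquad
\Val<2\sqrt{\Gamma V}\quad\text{if }\Gamma\ge H(\pi),
\end{equation}
for every prior, every horizon and all caps (Corollary~\ref{cor:value}).
In the first regime, nature has one randomized strategy against which every departure from the Gibbs play strictly raises the expected regret.
The open problem of the per-round-capped value \cite[Section 11.3]{B26} is thereby solved throughout that regime.

Behind \eqref{eq:headline} is a necessary and sufficient condition for equality in \eqref{eq:bellman} at any scale (Theorem~\ref{thm:criterion}).
For $K\ge3$ the condition holds exactly when $\Gamma$ lies in a nonempty interval, whose endpoints are the values of a geometric game on the simplex (Theorem~\ref{thm:window}).
So whatever the prior, the scale and the caps, there is some comparator budget for which Bayes is exactly minimax.

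Under a uniform prior with many equal rounds, the additive constant can be determined: the threshold is $\log(K/2)$ (Theorem~\ref{thm:sharp}).
Above it, an explicit side bet beats the bound by a margin that does not vanish with the horizon.
Table~\ref{tab:regimes} collects the regimes. All proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Prior} & \textbf{Rounds} & \textbf{Comparator budget} & $\Val/(2\sqrt{\Gamma V})$\\
\midrule
any & any $T$, any caps & $\Gamma\le H(\pi)-\log24$ & $=1$\\
any & any $T$, any caps & $\Gamma\ge H(\pi)$ & $<1$\\
uniform & any $T$, any caps & $\Gamma\le\log(K/16)$ & $=1$\\
uniform, $K\ge5$ & equal caps, $T$ large & $\Gamma<\log(K/2)$ & $=1$\\
uniform & equal caps, $T\to\infty$ & $\Gamma\le\log(K/2)$ & $\to1$\\
uniform & equal caps, $T\to\infty$ & $\Gamma>\log(K/2)$ & $\limsup<1$\\
\bottomrule
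\end{tabular}
\caption{The value of Game~\ref{game:main} at the tuned scale, relative to the Bellman bound.}
\label{tab:regimes}
\end{table}

\section{Coordinates, step spheres, and the ledger of arbitrary play}
\label{sec:coordinates}

Replacing $z_t$ by $\eta z_t$ reduces the game to scale one. We work in these units and write
\[
b_t:=\eta^2q_t,\qquad B:=\sum_tb_t=\eta^2V,\qquad v:=\eta\,\Val .
\]
The Bellman bound becomes $v\le\Gamma+B$, and the tuned scale becomes $B=\Gamma$.

If $p_t(j)=0$, nature may put an arbitrarily large score on action $j$ and then play zero.
Since $L_\Gamma(S)\ge\ip{\pi}{S}$, the payment is then unbounded.
We therefore take all plays in $\Do$.

\subsection{The comparator sphere and the step spheres}

Write $F(p):=\KL(p\|\pi)$. The \emph{comparator sphere} is $\{p\in\Do:F(p)=\Gamma\}$. We often use the identity
\begin{equation}\label{eq:bregman}
F(r)-F(p)=\KL(r\|p)+\ip{\log(p/\pi)}{r-p}.
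\end{equation}

Nature's budget is measured by relative entropy in the other direction. For $p\in\Do$ and $b>0$, the \emph{step sphere} is
\[
\Sigma_b(p):=\{r\in\Do:\KL(p\|r)=b\}.
\]
Let $\Sph$ be the Euclidean unit sphere of $\one^\perp\subset\R^K$.
The function $\KL(p\|\cdot)$ is strictly convex, is minimized at $p$, and blows up at the boundary of $\Delta$.
Hence the ray from $p$ in direction $x\in\Sph$ meets $\Sigma_b(p)$ in a single point $r_b(p,x)$, which is continuous in $(p,x)$.

For $\xi\in\Sph$, the corresponding \emph{hemisphere} is
\[
\Sigma_b(p,\xi):=\{r\in\Sigma_b(p):\ip{\xi}{r-p}\ge0\}.
\]
Hemispheres are compact. When $K\ge3$ they are connected, and any two hemispheres of the same step sphere intersect.

\subsection{Departing from Bayes is a bet}

The Gibbs posterior $\rho_t\propto\pi e^{S_{t-1}}$ is defined whether or not the learner plays it.
The regret identity of \cite[Proposition 3.4]{B26}, called a ledger there, assumes $p_t=\rho_t$.
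One more term extends it to every learner. Put
\[
\beta_t:=\log\ip{p_t}{e^{z_t}},\qquad
M_t:=\prod_{s\le t}\ip{p_s}{\rho_{s+1}/\rho_s},\qquad
d(\rho):=\min_{F(\nu)\le\Gamma}\{\Gamma-F(\nu)+\KL(\nu\|\rho)\}.
\]

\begin{proposition}[Ledger of arbitrary play]
\label{prop:ledger}
Along every run of the game,
\begin{equation}\label{eq:ledger}
\Gamma+B-L_\Gamma(S_T)=\sum_{t=1}^T(b_t-\beta_t)+\log M_T+d(\rho_{T+1}).
\end{equation}
The function $d$ is continuous and nonnegative on $\Do$, and it vanishes exactly on the comparator sphere.
For each $\Gamma'<\Gamma$ it is bounded away from zero on $\{F\le\Gamma'\}$.
\end{proposition}

The learner can gain on the Bellman bound in three ways.
Nature may leave budget unspent, or the posterior may miss the comparator sphere, or the learner may win a bet.
Indeed $M_t$ is the capital of a gambler who holds the portfolio $p_t$ when the prices are $\rho_t$.
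The Gibbs play has $M_t\equiv1$, which recovers \eqref{eq:bellman}.

The bet also changes what nature is allowed to do, because the budget is measured under $p_t$.

\begin{lemma}[Cost of moving the posterior]
\label{lem:cost}
Let $p,\rho\in\Do$. The map $z\mapsto\rho'\propto\rho e^z$ is a bijection from $\{z:\ip pz=0\}$ onto $\Do$, and $\log\ip{p}{e^z}$ equals
\[
\beta(p,\rho,\rho'):=\ip{p}{\log(\rho/\rho')}+\log\ip{p}{\rho'/\rho}.
\]
In particular $\beta(\rho,\rho,\rho')=\KL(\rho\|\rho')$. If $p\ge\rho/2$, then $\KL(\rho\|\rho')\le2\beta(p,\rho,\rho')$.
\end{lemma}

\section{Nature's certificate and the exactness window}
\label{sec:window}

The ledger suggests that nature should move the posterior as a martingale, so that no bet can win.
The difficulty is that a step affordable against the Gibbs play need not be affordable against another play.
Nature will instead run the martingale privately, and aim each move at its current position.

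\subsection{A three-point inequality}

\begin{lemma}[Three-point inequality]
\label{lem:three}
Let $\mu,\nu,p\in\Do$, and let $\theta>0$ be such that $w:=p+\theta(\nu-p)\in\Do$. Then
\begin{equation}\label{eq:three}
\theta\,\KL(\nu\|p)-\KL(w\|p)\le\theta\,\KL(\mu\|p)+(1-\theta)\,\KL(\mu\|\nu).
\end{equation}
The inequality is strict if $\theta\ne1$ and $\nu\ne p$.
\end{lemma}

Both $\theta<1$ and $\theta>1$ are needed, since nature's budget may stop short of the target or carry past it.

\begin{corollary}[Nature's reply]
\label{cor:reply}
Let $\mu,\nu,p\in\Do$ with $b:=\KL(\mu\|\nu)>0$. If $\nu=p$, put $z:=0$.
Otherwise let $w$ be the point where the ray from $p$ through $\nu$ meets $\Sigma_b(p)$, and put $z:=\log(w/p)+b\one$.
Then $z$ is feasible against $p$ under the cap $b$, and
\begin{equation}\label{eq:reply}
\ip{\nu}{z}\ge b+\KL(\nu\|p)-\KL(\mu\|p),
\end{equation}
with strict inequality unless $p\in\{\mu,\nu\}$.
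\end{corollary}

If $\nu$ is random with mean $\mu$, the expectation of the right side of \eqref{eq:reply} does not depend on $p$.
This is the counterpart, on nature's side, of the equalizing property of Bayes.

\subsection{Saturating martingales}

A \emph{saturating martingale} is a finitely supported martingale $\mu_1=\pi,\mu_2,\dots,\mu_{T+1}$ in $\Do$ such that $\KL(\mu_t\|\mu_{t+1})=b_t$ for every $t$, on every path.

\begin{theorem}[Martingale certificate]
\label{thm:certificate}
Suppose a saturating martingale has $F(\mu_{T+1})\le\Gamma$ on every path.
Let nature answer $p_t$ with the reply of Corollary~\ref{cor:reply} for $(\mu,\nu,p)=(\mu_t,\mu_{t+1},p_t)$.
Then every learner strategy satisfies
\[
\E\,L_\Gamma(S_T)\ge B+\E\,F(\mu_{T+1}),
\]
and the inequality is strict if the strategy departs from the Gibbs play with positive probability.
In particular $v\ge B+\E F(\mu_{T+1})$.
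\end{theorem}

A saturating martingale that ends on the comparator sphere therefore meets the Bellman bound. The converse also holds.
Define $E_{T+1}$ to be the comparator sphere, and
\[
E_t:=\{p\in\Do:\text{every hemisphere of }\Sigma_{b_t}(p)\text{ meets }E_{t+1}\}.
\]

\begin{theorem}[Criterion for exactness]
\label{thm:criterion}
For every $K\ge2$ and all data of the game, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item $v=\Gamma+B$.
\item Some saturating martingale ends on the comparator sphere on every path.
\item $\pi\in E_1$.
\end{enumerate}
\end{theorem}

For example, take $T=1$ and a uniform prior on three actions.
The point $\nu=(\frac23,\frac16,\frac16)$ has $\KL(\nu\|\pi)=\KL(\pi\|\nu)=\frac13\log2$, and its permutations average to $\pi$.
So the tuned bound is exact at $\Gamma=\frac13\log2$.

With two equally likely actions and $T=1$, the criterion asks that $b_1=\KL(\pi\|\nu)$ for the two points $\nu$ of the comparator sphere.
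This explains the isolated equality case in \cite[Proposition A.6]{B26}.

\subsection{The hemisphere game}

For $K\ge3$ the criterion splits into two one-sided conditions.
Consider a walker who starts at $\pi$.
In round $t$ an opponent names a hemisphere of the step sphere $\Sigma_{b_t}(p)$ at the walker's position $p$, and the walker moves to any point of it.
Put $f^\pm_{T+1}:=F$ and
\[
f_t^+(p):=\inf_{\xi\in\Sph}\ \max_{r\in\Sigma_{b_t}(p,\xi)}f^+_{t+1}(r),
\qquad
f_t^-(p):=\sup_{\xi\in\Sph}\ \min_{r\in\Sigma_{b_t}(p,\xi)}f^-_{t+1}(r),
\qquad
\Gamma^\pm:=f_1^\pm(\pi).
\]
These numbers depend on the prior and the caps $b_t$, but not on $\Gamma$.
If the walker can ensure $F\ge\gamma$ at the end, then $\Gamma^+\ge\gamma$.
If it can ensure $F\le\gamma$, then $\Gamma^-\le\gamma$.

\begin{theorem}[Exactness window]
\label{thm:window}
Let $K\ge3$. Then $\Gamma^-\le\Gamma^+$, and $v=\Gamma+B$ if and only if $\Gamma\in[\Gamma^-,\Gamma^+]$.
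\end{theorem}

The reason is that hemispheres are connected.
If the walker can force $F\ge\Gamma$, and by some other strategy can force $F\le\Gamma$, then it can force $F=\Gamma$.
Exact values can thus be proved by inequalities alone.

\section{Locating the window: the entropy of the prior}
\label{sec:entropy}

At the tuned scale we need $\Gamma^-\le B\le\Gamma^+$. Each inequality comes from one kind of move for the walker.

\subsection{Two moves}

\begin{lemma}[Balanced chords]
\label{lem:chord}
Let $p\in\Do$ and $b>0$, and let $X$ be a two-dimensional subspace of $\one^\perp$.
There are $r_\pm\in\Sigma_b(p)\cap(p+X)$ and $\theta\in(0,1)$ with $p=\theta r_++(1-\theta)r_-$ and
\begin{equation}\label{eq:chord}
F(r_+)-F(p)=F(r_-)-F(p)=\theta\,\KL(r_+\|p)+(1-\theta)\,\KL(r_-\|p)\in[0,b].
\end{equation}
Every hemisphere of $\Sigma_b(p)$ contains $r_+$ or $r_-$.
\end{lemma}

A balanced chord raises $F$ by at most the budget it spends.
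To raise $F$ by at least that much, the walker needs a skewed move, which shifts mass onto a few light actions.
Such a move exists for every step size until the entropy is nearly used up.

\begin{lemma}[Entropy descent]
\label{lem:descent}
Let $p\in\Do$ with $H(p)>\log24$, let $b>0$, and let $\xi,\ell\in\R^K$. There is $r\in\Sigma_b(p)$ with
\[
\ip{\xi}{r-p}\ge0,\qquad\ip{\ell}{r-p}=0,\qquad H(r)\le\max\{H(p)-b,\ \log24\}.
\]
If $\ell$ is a constant vector, the lemma holds with $16$ in place of $24$.
\end{lemma}

We apply this with $\ell=\log(1/\pi)$. Since $F(p)=\ip{\ell}{p}-H(p)$, entropy lost at constant $\ip{\ell}{p}$ is relative entropy gained.

\subsection{The exact value}

\begin{theorem}[Location of the window]
\label{thm:location}
Let $K\ge3$ and $\pi_{\max}:=\max_i\pi(i)$. For every horizon and all caps,
\[
\Gamma^-\le\min\Bigl\{B,\ \log\frac1{1-\pi_{\max}}\Bigr\},
\qquad
\Gamma^+\ge\min\{B,\ H(\pi)-\log24\}.
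\]
For the uniform prior, $24$ may be replaced by $16$.
\end{theorem}

\begin{corollary}[Exact value of the concentration game]
\label{cor:value}
Let $\Gamma>0$, and let the horizon and the caps be arbitrary.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose $\Gamma\le H(\pi)-\log24$, or $\pi$ is uniform and $\Gamma\le\log(K/16)$. Then $\Val=2\sqrt{\Gamma V}$ at the tuned scale.
\item If in addition $\Gamma\ge\log\frac1{1-\pi_{\max}}$, then $\Val=\Gamma/\eta+\eta V$ at every scale $\eta\ge\sqrt{\Gamma/V}$.
\item If $\Gamma\ge H(\pi)$, then $\Val<\Gamma/\eta+\eta V$ at every scale.
\end{enumerate}
In cases (a) and (b) the Gibbs play is minimax. Moreover, nature has a randomized strategy against which any learner who departs from the Gibbs play with positive probability pays more than $\Val$ in expectation.
\end{corollary}

Parts (a) and (b) remain true when the caps are replaced by a single cumulative budget $V$.
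The ledger still gives the upper bound, and nature is free to impose caps on itself.
For that version, \cite[Proposition 4.2]{B26} shows that the bound is reached against the Gibbs learner from some horizon on.
Here it is reached against every learner, from the first round.

When $\Gamma>H(\pi)$ there is a simple improvement on Bayes, which is to flatten the prior.
Let $\pi_\eps\propto\pi^{1-\eps}$ with $0<\eps<1$. Every comparator in the ball satisfies
\[
\KL(\nu\|\pi_\eps)=(1-\eps)F(\nu)-\eps H(\nu)+\log\sum_i\pi(i)^{1-\eps}\le\Gamma-\eps\bigl(\Gamma-H(\pi)\bigr)+O(\eps^2).
\]
For small $\eps$, the Gibbs play started from $\pi_\eps$ therefore beats $\Gamma+B$ by a margin independent of the horizon and the caps.

\section{The sharp threshold under a uniform prior}
\label{sec:sharp}

The constant $\log 24$ has to serve all priors and all step sizes at once.
For a uniform prior and many equal rounds, the correct constant is $\log2$.

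\begin{theorem}[Threshold at $\log(K/2)$]
\label{thm:sharp}
Let $\pi$ be uniform and fix $\Gamma>0$. Let $v_T$ be the value with the tuned equal caps $b_t=\Gamma/T$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\Gamma\le\log(K/2)$, then $v_T\to2\Gamma$.
\item If $\Gamma<\log(K/2)$ and $K\ge5$, then $v_T=2\Gamma$ for all sufficiently large $T$.
\item If $\Gamma>\log(K/2)$, then $\limsup_Tv_T<2\Gamma$.
\end{enumerate}
\end{theorem}

The number $\log(K/2)$ is the relative entropy of an even race between two actions.
Below it, every distribution in the ball has three coordinates of substantial size, which leaves room to move along a level set of $F$.
Above it, every point of the comparator sphere gives one action a clear majority.
The learner can then place a small bet that a clear majority will emerge.
Either the bet pays, or nature has missed the sphere, and in both cases \eqref{eq:ledger} is positive.

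A loose bound does not by itself make Bayes suboptimal, because Bayes might also stay below the bound. At long horizons it does not.
The next statement is the per-round-capped analogue of \cite[Proposition 4.2]{B26}.

\begin{proposition}[Worst case of the Gibbs play]
\label{prop:gibbs}
Fix $\pi\in\Do$, $B>0$ and $0<\Gamma\le\Gamma_{\max}:=\max_i\log(1/\pi(i))$, and let $b_t=B/T$.
The worst-case payment of the Gibbs play tends to $\Gamma+B$ as $T\to\infty$.
If $K\ge3$ and $\Gamma<\Gamma_{\max}$, it equals $\Gamma+B$ for all large $T$.
\end{proposition}

Hence, for a uniform prior and $0<\Gamma\le\log K$, tuned Bayes is minimax in the limit of many equal rounds if and only if $\Gamma\le\log(K/2)$.
Competing with the best single action means $\Gamma=\log K$, which exceeds the threshold by exactly one bit.

\section{Related work}

The game and the bound \eqref{eq:bellman} are from~\cite{B26}, which builds on the regret identities of~\cite{B26a}.
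The values computed there for an unrestricted learner are for one round, with either two equally likely actions or a ball that fills the simplex \cite[Propositions A.5 and A.6]{B26}, together with one numerical two-round example.
We know of no earlier closed-form value for such a learner beyond one round.
Up to scaling, the budgeted quantity is the mixability gap of AdaHedge~\cite{dR14}, a close relative of the variance in the second-order bounds of~\cite{CMS07}.

For bounded losses and the best expert, exponential weights is optimal as the horizon and the number of experts both grow~\cite{CB97}.
For a small number of experts the minimax strategies are different ones~\cite{Cover,GPS16}; see~\cite{CD26} for recent work.
The closest precedent for an exact result is Euclidean.
Abernethy, Bartlett, Rakhlin and Tewari~\cite{ABRT08} show that the gradient-descent bound is the exact value of the linear game on a ball in dimension at least three.
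Their adversary moves orthogonally to both the learner's play and the running sum.
Corollary~\ref{cor:value} is an entropic counterpart.
The new obstacles are that the budget depends on the learner's play, that relative entropy is asymmetric, and that the simplex has a boundary.
Lower bounds from a randomizing adversary are standard~\cite{AABR09}.

Martingales that move along the level sets of a convex function, so that the function grows deterministically, appear in the theory of suspense~\cite{EFK15} and in stochastic portfolio theory~\cite{FKR18}.
Larsson and Ruf~\cite{LR} relate their maximal lifetime, in continuous time and Euclidean normalization, to a curvature flow.
They also identify the edges of a polytope as the place where such motion must stop.
We borrow this picture.
The hemisphere game is an adaptation of the games of Spencer~\cite{Spencer} and Kohn and Serfaty~\cite{KS06}.
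The capital $M_t$ is the relative wealth of portfolio theory, and the bet in Theorem~\ref{thm:sharp}(c) is a time-dependent version of its additively generated strategies~\cite{FKR18}.

At $\theta=\frac12$, Lemma~\ref{lem:three} follows from the known bound of the Jensen--Shannon divergence by the squared Hellinger distance~\cite{Taneja}.
We make no priority claim for it as a divergence inequality.

\section{Discussion}

Under the entropy condition, the derivation of Bayesian updating from the concentration game no longer needs the equalizer postulate.
Minimaxity alone forces the Gibbs play along every path that nature's optimal strategy can produce.
The condition involves the Shannon entropy, so it tolerates a prior with heavy atoms.

Several things remain undetermined.
For $H(\pi)-\log24<\Gamma<H(\pi)$, Theorem~\ref{thm:criterion} decides each instance, but we have no closed form for a general prior.
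By Theorem~\ref{thm:sharp}(c), the best constant that can replace $24$ in \eqref{eq:headline} is at least $2$.
For $K=3$ and $K=4$ we prove convergence below the threshold, but do not decide whether equality eventually holds.
We do not compute the value outside the window.
Finally, the scale is fixed and nature's moves are limited only by the cumulant budget, as in Game~\ref{game:main}.
The lower bounds are not claimed for losses that must also lie in a bounded range.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:coordinates}}

\begin{proof}[Proof of Proposition~\ref{prop:ledger}]
Let $W(S):=\log\ip{\pi}{e^S}$. Then $\log\ip{\rho_t}{e^{z_t}}=W(S_t)-W(S_{t-1})$ and $\rho_{t+1}/\rho_t=e^{z_t}/\ip{\rho_t}{e^{z_t}}$. Hence
\[
\log\ip{p_t}{\rho_{t+1}/\rho_t}=\beta_t-W(S_t)+W(S_{t-1}).
\]
Summing gives $W(S_T)=\sum_t\beta_t-\log M_T$.
Since $\log(\rho_{T+1}/\pi)=S_T-W(S_T)\one$, every $\nu$ satisfies $\ip{\nu}{S_T}=W(S_T)+F(\nu)-\KL(\nu\|\rho_{T+1})$.
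Maximizing over the ball gives $L_\Gamma(S_T)=W(S_T)+\Gamma-d(\rho_{T+1})$, and \eqref{eq:ledger} follows.

The function $d$ is the minimum, over a compact set, of a nonnegative jointly continuous function.
That function vanishes exactly when $\nu=\rho$ and $F(\nu)=\Gamma$.
By Pinsker's inequality it is at least $\Gamma-F(\nu)+\frac12\|\nu-\rho\|_1^2$.
This last expression is continuous and positive on the compact set $\{(\nu,\rho)\in\Delta^2:F(\nu)\le\Gamma,\ F(\rho)\le\Gamma'\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The inverse map is $z=\log(\rho'/\rho)+\ip{p}{\log(\rho/\rho')}\one$, which gives the formula.
For any $a\in\Do$,
\[
\log\ip{a}{e^z}-\ip az=\min_{c\in\R}\sum_ia(i)\bigl(e^{z(i)-c}-1-(z(i)-c)\bigr),
\]
and each bracket on the right is nonnegative.
The left side equals $\beta(p,\rho,\rho')$ at $a=p$, and $\KL(\rho\|\rho')$ at $a=\rho$.
Now use $\rho\le2p$.
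\end{proof}

\subsection{Proofs from Section~\ref{sec:window}}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
By $\log y\ge1-1/y$, the right side of \eqref{eq:three} is
\[
\sum_i\mu(i)\log\frac{\mu(i)}{p(i)^\theta\nu(i)^{1-\theta}}\ \ge\ 1-\sum_ip(i)^\theta\nu(i)^{1-\theta}.
\]
Write $\nu(i)=p(i)(1+x_i)$. Then $w(i)=p(i)(1+\theta x_i)$ and $\sum_ip(i)x_i=0$.
So the right side of \eqref{eq:three} minus the left side is at least $\sum_ip(i)g(x_i)$, where
\[
g(x):=1+(1-\theta)x-(1+x)^{1-\theta}+(1+\theta x)\log(1+\theta x)-\theta(1+x)\log(1+x)
\]
on the interval where $1+x>0$ and $1+\theta x>0$. We have $g(0)=g'(0)=0$ and
\[
g''(x)=\frac{\theta(1-\theta)}{1+x}\left[\frac1{(1+x)^{\theta}}-\frac1{1+\theta x}\right].
\]
For $x\ne0$, Bernoulli's inequality makes the bracket positive when $\theta<1$ and negative when $\theta>1$.
Thus $g(x)>0$ whenever $x\ne0$ and $\theta\ne1$. For $\theta=1$, $g$ vanishes identically.
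\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reply}]
If $\nu=p$, both sides of \eqref{eq:reply} are zero.
Otherwise $\ip pz=b-\KL(p\|w)=0$ and $\log\ip{p}{e^z}=b$, so $z$ is feasible.
Write $w=p+\theta(\nu-p)$ with $\theta>0$. By \eqref{eq:three},
\[
\theta\ip{\nu}{z}=\ip wz=\KL(w\|p)+b\ge\theta\bigl[\KL(\nu\|p)-\KL(\mu\|p)+b\bigr].
\]
This is strict if $\theta\ne1$. If $\theta=1$, the two sides differ by $\KL(\mu\|p)$, which is positive unless $p=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
By conditioning on the learner's private randomness, we may take its strategy to be deterministic.
Then $p_t$ is a function of $\mu_1,\dots,\mu_t$, and $z_t$ is a function of $\mu_1,\dots,\mu_{t+1}$.
The martingale property and \eqref{eq:reply} give
\[
\E\ip{\mu_{T+1}}{z_t}=\E\ip{\mu_{t+1}}{z_t}
\ge b_t+\E\bigl[\KL(\mu_{t+1}\|p_t)-\KL(\mu_t\|p_t)\bigr]
=b_t+\E\bigl[F(\mu_{t+1})-F(\mu_t)\bigr].
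\]
The last step holds because $\KL(\cdot\|p_t)-F=\ip{\cdot}{\log(\pi/p_t)}$ is linear, with coefficients determined by $\mu_1,\dots,\mu_t$.
Sum over $t$ and use $L_\Gamma(S_T)\ge\ip{\mu_{T+1}}{S_T}$.
Against each strategy some path pays at least the expectation, which gives the bound on $v$.

If $p_t=\rho_t=\mu_t$, the reply is $z_t=\log(\mu_{t+1}/\mu_t)+b_t\one$, and so $\rho_{t+1}=\mu_{t+1}$.
Hence at the learner's first departure from the Gibbs play we have $p_t\ne\rho_t=\mu_t$.
Since $\mu_{t+1}$ has conditional mean $\mu_t$, it differs from $p_t$ with positive conditional probability.
On that event \eqref{eq:reply} is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Theorem~\ref{thm:certificate} and the Bellman bound give (b)$\Rightarrow$(a).

\emph{(c)$\Rightarrow$(b).}
Each $E_t$ is closed in $\Do$, by backward induction from the continuity of $r_b(p,x)$ and the compactness of $\Sph$.
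If $p\in E_t$, the compact set $\Sigma_{b_t}(p)\cap E_{t+1}$ meets every closed half-space whose boundary contains $p$.
By separation, $p$ is a finite convex combination of points of this set.
These combinations, used as transition laws from $\pi\in E_1$, define the required martingale.

\emph{(a)$\Rightarrow$(c).}
Put $d_{T+1}:=d$ and
\begin{equation}\label{eq:dt}
d_t(\rho):=\sup_{p\in\Do}\ \inf_{\rho':\,\beta(p,\rho,\rho')\le b_t}
\Bigl\{b_t-\beta(p,\rho,\rho')+\log\ip{p}{\rho'/\rho}+d_{t+1}(\rho')\Bigr\}.
\end{equation}
By Proposition~\ref{prop:ledger} and Lemma~\ref{lem:cost}, $d_1(\pi)=\Gamma+B-v$.
Taking $p=\rho$ shows inductively that $d_t\ge0$.
It suffices to prove that every $\rho_0\in\Do\setminus E_t$ has a neighborhood on which $d_t$ is bounded away from zero.
This holds for $t=T+1$. Assume it for $t+1$, and write $b=b_t$.

Choose $\xi$ such that $\Sigma_b(\rho_0,\xi)$ misses $E_{t+1}$.
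By compactness, this hemisphere has an open neighborhood $U$ on which $d_{t+1}\ge c$, for some $c>0$.
There are also $\delta>0$ and a compact neighborhood $N\subset\Do$ of $\rho_0$ such that
\begin{equation}\label{eq:near}
\rho\in N,\quad|\KL(\rho\|\rho')-b|\le2\delta,\quad\ip{\xi}{\rho'-\rho}\ge-\delta
\qquad\Longrightarrow\qquad\rho'\in U.
\end{equation}
Indeed, a bound on $\KL(\rho\|\rho')$ with $\rho$ near $\rho_0$ confines $\rho'$ to a compact subset of $\Do$.
Counterexamples with $\delta\to0$ and $\rho\to\rho_0$ would therefore accumulate at a point of the hemisphere outside $U$.

At $\rho\in N$, let the learner play $p=\rho\,\bigl(\one-\eps(\xi-\ip{\rho}{\xi}\one)\bigr)$ with $0<\eps\le\frac14$.
Then $p\ge\rho/2$ and
\[
\ip{p}{\rho'/\rho}=1-\eps\ip{\xi}{\rho'-\rho}\ge1-2\eps .
\]
By Lemma~\ref{lem:cost}, every feasible $\rho'$ has $\KL(\rho\|\rho')\le2b$.
It thus lies in a compact subset of $\Do$ that depends neither on $\eps$ nor on $\rho\in N$.
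On that set $\beta(p,\rho,\rho')\to\KL(\rho\|\rho')$ uniformly as $\eps\to0$.
Fix $\eps$ so small that these two quantities differ by at most $\delta$, and that $\log(1-2\eps)\ge-\frac12\min\{c,\delta\}$.

We bound the expression in braces in \eqref{eq:dt} in three cases.
\begin{itemize}[nosep]
\item If $\ip{\xi}{\rho'-\rho}<-\delta$, it is at least $\log(1+\eps\delta)$.
\item If $\beta(p,\rho,\rho')\le b-\delta$, it is at least $\delta/2$.
\item Otherwise \eqref{eq:near} gives $\rho'\in U$, and it is at least $c/2$.
\end{itemize}
So $d_t$ is bounded away from zero on $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
We prove by backward induction that $f_t^\pm$ are continuous, that $f_t^-\le f_t^+$, and that $E_t=\{f_t^-\le\Gamma\le f_t^+\}$.
All three claims hold at $T+1$.

The functions $f^\pm_{t+1}(r_{b_t}(p,x))$ are continuous in $p$, uniformly over $x\in\Sph$.
The sets of directions that define the hemispheres do not depend on $p$, so $f_t^\pm$ are continuous.

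Any two hemispheres share a point, and $f^-_{t+1}\le f^+_{t+1}$ at that point.
So the minimum of $f_{t+1}^-$ on one is at most the maximum of $f^+_{t+1}$ on the other.
This gives $f_t^-\le f_t^+$.

If $p\in E_t$, each hemisphere contains a point where $f_{t+1}^-\le\Gamma\le f_{t+1}^+$, and so $f_t^-(p)\le\Gamma\le f_t^+(p)$.
Conversely, suppose these two inequalities hold at $p$.
Then each hemisphere meets both closed sets $\{f_{t+1}^-\le\Gamma\}$ and $\{f_{t+1}^+\ge\Gamma\}$.
The two sets cover it, because $f_{t+1}^-\le f_{t+1}^+$.
Being connected, the hemisphere meets their intersection, which is $E_{t+1}$. Hence $p\in E_t$.

Theorem~\ref{thm:criterion} now finishes the proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:entropy}}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
The function $x\mapsto F(r_b(p,x))-F(r_b(p,-x))$ is odd and continuous on the circle $\Sph\cap X$, so it has a zero $x$.
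Put $r_\pm:=r_b(p,\pm x)$. Then $p$ lies strictly between these points, and every hemisphere contains one of them.
Averaging \eqref{eq:bregman} over $r_\pm$ gives the equalities in \eqref{eq:chord}.

The same averaging, with $r_-$ in place of $\pi$, shows that the common value equals $\theta\KL(r_+\|r_-)-\KL(p\|r_-)$.
Apply Lemma~\ref{lem:three} with $(\mu,\nu,p,w)$ replaced by $(p,r_+,r_-,p)$.
It bounds this quantity by $\theta\KL(p\|r_-)+(1-\theta)\KL(p\|r_+)=b$.
\end{proof}

The two directions of relative entropy are compared through $\phi(y):=(y+1)\log y-2(y-1)$. This function satisfies
\begin{equation}\label{eq:phi}
\KL(r\|p)-\KL(p\|r)=\sum_ip(i)\,\phi\Bigl(\frac{r(i)}{p(i)}\Bigr),\qquad
\phi(1)=\phi'(1)=0,\qquad\phi''(y)=\frac{y-1}{y^2},
\end{equation}
and also $\phi(y)=-y\,\phi(1/y)$.

\begin{lemma}[Skewed moves]
\label{lem:skew}
Let $p$ be a strictly positive probability vector, and let $\omega$ be a probability vector whose support $A$ has $p(A)\le\frac13$.
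If $0<s\le\frac12$ and $r=(1-s)p+s\omega$, then $\KL(r\|p)\ge\KL(p\|r)$.
\end{lemma}

\begin{proof}
Put $\alpha:=p(A)$, $u:=1-s$ and $y_0:=1/u$, and let $\tau$ be the tangent line to $\phi$ at $y_0$.
Since $\phi$ is convex on $[1,\infty)$, we have $\tau\le\phi$ there, and $(y_0-1)\phi'(y_0)\ge\phi(y_0)$.
Using $y_0-u=(1+u)(y_0-1)$, we get
\[
\tau(u)\le\phi(y_0)-(1+u)\phi(y_0)=\phi(u).
\]
Since $\phi$ is concave on $[u,1]$, it follows that $\tau\le\phi$ on all of $[u,\infty)$.

Off $A$ the ratio $r/p$ equals $u$. On $A$ it is at least $u$, and its mean under $p(\cdot\mid A)$ is
\[
\bar y=u+s/\alpha\ge1+2s\ge y_0,
\]
where the last step uses $s\le\frac12$. Therefore
\[
\sum_{i\in A}p(i)\,\phi\Bigl(\frac{r(i)}{p(i)}\Bigr)\ge\alpha\,\tau(\bar y)\ge\alpha\,\phi(y_0)\frac{\bar y-1}{y_0-1}=(1-\alpha)\,u\,\phi(y_0)=-(1-\alpha)\phi(u).
\]
The coordinates off $A$ contribute $(1-\alpha)\phi(u)$, so the sum in \eqref{eq:phi} is nonnegative.
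\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
\emph{Freezing the heavy actions.}
Order the actions so that $p(1)\ge\dots\ge p(K)$, and put $m_j:=\sum_{i\ge j}p(i)$.
Since $h(x)/x$ is decreasing, any index with $p(j)>m_j/9$ satisfies
\begin{equation}\label{eq:head}
m_j\,h\bigl(p(j)/m_j\bigr)\le9h(\tfrac19)\,p(j)=p(j)\log(9^9/8^8)<p(j)\log24 .
\end{equation}
By the chain rule, the left sides over all $j$ sum to $H(p)>\log24$.
So there is a first index $k$ with $p(k)\le m_k/9$.
Let $J:=\{k,\dots,K\}$, $m:=m_k$ and $\bar p:=p(\cdot\mid J)$. Every entry of $\bar p$ is at most $\frac19$.

We take $r$ equal to $p$ off $J$ and equal to $m\bar r$ on $J$, for a probability vector $\bar r$ on $J$.
The chain rule and \eqref{eq:head} give
\[
\KL(p\|r)=m\,\KL(\bar p\|\bar r),\qquad H(r)=H_0+mH(\bar r),\qquad H_0\le(1-m)\log24,
\]
where $H_0$ does not depend on $\bar r$. When $\KL(p\|r)=b$, the entropy bound therefore follows from
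\begin{equation}\label{eq:alternative}
H(\bar r)\le H(\bar p)-\KL(\bar p\|\bar r)\qquad\text{or}\qquad H(\bar r)\le\log24 .
\end{equation}

\emph{Choosing the direction.}
Consider the polytope of probability vectors $\omega$ on $J$ with $\ip{\ell}{\omega-\bar p}=0$ and $\ip{\log\bar p}{\omega-\bar p}=0$.
It contains $\bar p$, so a vertex $\omega$ that maximizes $\ip{\xi}{\cdot}$ has $\ip{\xi}{\omega-\bar p}\ge0$.
The polytope is cut from the nonnegative orthant by three equations, so this vertex has at most three nonzero entries.
Its support has $\bar p$-mass at most $\frac13$.

Let $\bar r:=(1-s)\bar p+s\omega$.
As $s$ runs over $[0,1)$, $\KL(p\|r)$ runs continuously from $0$ to $\infty$, and we choose $s$ to make it $b$.
Both linear requirements on $r$ hold by construction.

\emph{Short steps.}
If $s\le\frac12$, then by Lemma~\ref{lem:skew},
\[
H(\bar p)-H(\bar r)=\KL(\bar r\|\bar p)+\ip{\log\bar p}{\bar r-\bar p}=\KL(\bar r\|\bar p)\ge\KL(\bar p\|\bar r).
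\]
This is the first alternative in \eqref{eq:alternative}.

\emph{Long steps.}
Let $u:=1-s<\frac12$, and suppose the first alternative fails.
Since $\bar r\ge u\bar p$, we then have $H(\bar p)<H(\bar r)+\log(1/u)$.
The entropy of a mixture satisfies $H(\bar r)\le h(u)+uH(\bar p)+(1-u)\log3$. Combining the two,
\[
H(\bar r)\le\log3+\log\frac1{1-u}+\frac{2u\log(1/u)}{1-u}.
\]
The right side increases in $u$ and equals $\log24$ at $u=\frac12$. This is the second alternative.

\emph{Constant $\ell$.}
One equation is now redundant, so $\omega$ has at most two nonzero entries.
Repeat the proof with $\frac16$ in place of $\frac19$ and $\log2$ in place of $\log3$, noting that $6^6/5^5<16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
A walker who always uses a balanced chord ends with $F\le B$. Hence $\Gamma^-\le B$.

Next let $\pi^{(i)}$ be $\pi$ conditioned on the complement of $\{i\}$, and let $P$ be the convex hull of these $K$ points.
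It contains $\pi=\sum_i\frac{1-\pi(i)}{K-1}\pi^{(i)}$.
For $p\in P\cap\Do$ and any $\xi$, some $i$ has $\ip{\xi}{\pi^{(i)}-p}\ge0$.
The segment from $p$ to the boundary point $\pi^{(i)}$ crosses every step sphere of $p$.
So the walker can stay in $P$, where by convexity $F\le\max_iF(\pi^{(i)})=\log\frac1{1-\pi_{\max}}$.

For $\Gamma^+$, the walker applies Lemma~\ref{lem:descent} with $\ell=\log(1/\pi)$ until the first time $H(p)\le\log24$.
Up to and including that time $\ip{\ell}{p}=H(\pi)$, so $F(p)=H(\pi)-H(p)$.
Afterwards it uses balanced chords, which never decrease $F$.
If that time arrives, the walk ends with $F\ge H(\pi)-\log24$.
If not, each round lowers $H$ by at least $b_t$, and the walk ends with $F\ge B$.
For the uniform prior $\ell$ is constant, so $16$ replaces $24$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
The hypothesis of (a) forces $K\ge3$.
In (a) we have $B=\Gamma$, and in (b) we have $B\ge\Gamma$.
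In both cases Theorem~\ref{thm:location} gives $\Gamma^-\le\Gamma\le\Gamma^+$, so Theorem~\ref{thm:window} gives the value.
The claim about nature's strategy follows from Theorems~\ref{thm:criterion} and~\ref{thm:certificate}.

For (c), every martingale in $\Do$ started at $\pi$ has $\E F(\mu_{T+1})=H(\pi)-\E H(\mu_{T+1})<H(\pi)$.
It cannot end on a sphere of radius $\Gamma\ge H(\pi)$, so Theorem~\ref{thm:criterion} rules out equality.
\end{proof}

\subsection{Proofs from Section~\ref{sec:sharp}}

We first record the local shape of a step sphere.
Suppose $\ip py=0$, $\ip{p}{y^2}=1$ and $\|y\|_\infty\le R$, and put $r_s:=p\,(\one+sy)$.
For $|s|\le1/(2R)$, Taylor's theorem and \eqref{eq:phi} give
\begin{equation}\label{eq:taylor}
\KL(p\|r_s)=\tfrac12s^2+O(|s|^3),\qquad
\KL(r_s\|p)-\KL(p\|r_s)=\tfrac16\ip{p}{y^3}s^3+O(s^4).
\end{equation}
For small $b$, the two roots of $\KL(p\|r_s)=b$ are therefore $s_\pm=\pm\sqrt{2b}+O(b)$.
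All implied constants depend only on $R$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $b=\Gamma/T$. The constants below do not depend on $T$, and $T$ is taken large.

\emph{Part (a).}
The hypothesis forces $K\ge3$. Fix $0<\Gamma_1<\log(K/2)$.
The compact set $\{F\le\Gamma_1\}\subset\Delta$ contains no point supported on two or fewer actions.
So on this set the third largest coordinate is at least some $\kappa>0$.

At such a point $p\in\Do$, take a balanced chord in the plane of directions supported on the three largest coordinates.
Then \eqref{eq:taylor} applies with $R=\kappa^{-1/2}$.
The mean-zero law on $\{s_+,s_-\}$ has third moment $-s_+s_-(s_++s_-)=O(b^2)$.
By \eqref{eq:chord} and \eqref{eq:taylor}, both ends of the chord satisfy
\begin{equation}\label{eq:loss}
F(r_\pm)-F(p)\ge b-Cb^2 .
\end{equation}
The walker uses these chords while $F\le\Gamma_1$, and arbitrary balanced chords afterwards.
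This gives $\Gamma^+\ge\min\{\Gamma_1,\ \Gamma-C\Gamma b\}$.
Since $\Gamma_1$ was arbitrary, $\Gamma_T:=\min\{\Gamma,\Gamma^+\}$ tends to $\Gamma$.
Moreover $\Gamma_T$ lies in the window, because $\Gamma^-\le B=\Gamma$ and $\Gamma^-\le\Gamma^+$.
With the caps held fixed, the value is nondecreasing in the comparator budget.
Hence $2\Gamma\ge v_T\ge\Gamma_T+\Gamma\to2\Gamma$.

\emph{Part (b).}
We offset the loss in \eqref{eq:loss} by skewed moves in the early rounds.
Since $2/K<4/9$, there is $\gamma_0\in(0,\Gamma]$ such that on $\{F\le\gamma_0\}$ every coordinate is at least $1/(2K)$, and any two coordinates sum to at most $4/9$.

Given such a $p$ and any $\xi$, let $\omega$ be a vertex of $\{\omega\in\Delta:\ip{\log p}{\omega-p}=0\}$ that maximizes $\ip{\xi}{\cdot}$.
Its support $A$ has at most two points. Put $x:=\omega/p-\one$ and $\chi:=\ip{p}{x^2}=\ip{\omega}{x}$.
The Cauchy--Schwarz inequality, used twice, gives
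\[
\chi\ge\frac1{p(A)}-1\ge\frac54,\qquad
\ip{p}{x^3}=\ip{\omega}{x^2}-\chi\ge\chi^2-\chi .
\]
So $y:=x/\sqrt\chi$ has $\ip{p}{y^3}\ge(\chi-1)/\sqrt\chi>\frac15$, and $\|y\|_\infty\le\sqrt{2K}$.
The point $r\in\Sigma_b(p)$ on the ray toward $\omega$ lies in the hemisphere of $\xi$.
The linear term in \eqref{eq:bregman} vanishes there, so \eqref{eq:taylor} gives
\[
F(r)-F(p)=\KL(r\|p)\ge b+cb^{3/2}
\]
for some $c>0$.

For the first $n:=\lfloor\gamma_0/(2b)\rfloor\le T$ rounds, the walker makes this move when $F\le\gamma_0$ and uses a balanced chord otherwise.
After these rounds $F\ge\min\{\gamma_0,\ n(b+cb^{3/2})\}=n(b+cb^{3/2})$.
It then follows the strategy of part (a) with $\Gamma_1=\Gamma$, and ends with
\[
F\ge\min\{\Gamma,\ \Gamma+cnb^{3/2}-C\Gamma b\}.
\]
Since $nb^{3/2}$ is of order $\sqrt b$, this minimum is $\Gamma$ for large $T$.
Thus $\Gamma^-\le\Gamma\le\Gamma^+$, and Theorem~\ref{thm:window} applies.

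\emph{Part (c).}
Choose $\delta\in(0,\frac12)$ with $\log K-h(\frac12+\delta)<\Gamma$.
The vertices of the polytope $D:=\{p\in\Delta:\max_ip(i)\le\frac12+\delta\}$ are the permutations of $(\frac12+\delta,\frac12-\delta,0,\dots,0)$.
By concavity, $H\ge h(\frac12+\delta)$ on $D$.
Proposition~\ref{prop:ledger} then gives $d_0>0$ with $d\ge d_0$ on $D\cap\Do$.

Let $\psi(x):=(1-y^3)_+^3$, where $y:=(x-\frac12)_+/\delta$.
This function equals $1$ for $x\le\frac12$, vanishes for $x\ge\frac12+\delta$, and has a Lipschitz second derivative.
It is convex from some point $x_0<\frac12+\delta$ on, and bounded away from zero to the left of $x_0$.
Hence $\psi''\ge-\lambda\psi$ for some $\lambda>0$.
At most one coordinate of $p\in\Delta$ exceeds $\frac12$, so
\[
\Psi(p):=1-\sum_i\bigl(1-\psi(p(i))\bigr)=\psi\bigl(\max_ip(i)\bigr)\in[0,1],
\qquad
\nabla^2\Psi(p)[x,x]\ge-\lambda\Psi(p)\|x\|_1^2 .
\]
Also $\Psi(\pi)=1$, and $\Psi=0$ off $D$.

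Whenever $p_t\ge\rho_t/2$, Lemma~\ref{lem:cost} and Pinsker's inequality give $\|\rho_{t+1}-\rho_t\|_1^2\le4b$.
Put $a_t:=(1-2\lambda b)^{T+1-t}\in(0,1]$ and $\xi_t:=a_{t+1}\nabla\Psi(\rho_t)$. In such a round, Taylor's theorem yields
\begin{equation}\label{eq:barrier}
a_{t+1}\Psi(\rho_{t+1})\ge a_t\Psi(\rho_t)+\ip{\xi_t}{\rho_{t+1}-\rho_t}-C'b^{3/2}.
\end{equation}
Let $a:=e^{-2\lambda\Gamma}$. Since $a_1\to a$ and $Tb^{3/2}\to0$, we have $a_1-C'Tb^{3/2}\ge a/2$ for large $T$.

Fix $\eps\in(0,\frac12]$ with $8\eps\|\psi'\|_\infty\le1$ and $\log(1-\eps)\ge-d_0/2$. The learner plays
\[
p_t:=\rho_t\Bigl(\one-\frac{\eps}{M_{t-1}}\bigl(\xi_t-\ip{\rho_t}{\xi_t}\one\bigr)\Bigr),
\qquad\text{so that}\qquad
M_t=M_{t-1}-\eps\ip{\xi_t}{\rho_{t+1}-\rho_t}.
\]
If $M_{t-1}\ge\frac12$, this is a probability vector with $p_t\ge\rho_t/2$, and \eqref{eq:barrier} applies.
Starting from $M_0=1$ and summing \eqref{eq:barrier}, we get by induction
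\[
M_t\ge1+\eps\bigl(a/2-\Psi(\rho_{t+1})\bigr)\ge1-\eps\ge\tfrac12\qquad\text{for all }t\le T.
\]
If $\rho_{T+1}\notin D$, then $\log M_T\ge\log(1+\eps a/2)$.
If $\rho_{T+1}\in D$, then $\log M_T+d(\rho_{T+1})\ge d_0/2$.
By \eqref{eq:ledger}, $2\Gamma-v_T\ge\min\{\log(1+\eps a/2),\ d_0/2\}$ for all large $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Write $b=B/T$. By Lemma~\ref{lem:cost}, against the Gibbs play nature can realize any chain with $\rho_1=\pi$ and $\rho_{t+1}\in\Sigma_b(\rho_t)$.
By \eqref{eq:ledger}, the payment is then $\Gamma+B-d(\rho_{T+1})$.

Fix a target $\nu\in\Do$. Let nature always step straight toward $\nu$, and in any direction when it is at $\nu$.
By \eqref{eq:taylor}, steps taken near the segment from $\pi$ to $\nu$ have Euclidean length between $c\sqrt b$ and $C\sqrt b$.
Since $T\sqrt b\to\infty$, the chain comes within $C\sqrt b$ of $\nu$ and stays there.
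So the payment tends to $\Gamma+B-d(\nu)$.
If $F(\nu)\le\Gamma$, then $d(\nu)\le\Gamma-F(\nu)$, which can be made arbitrarily small because $\Gamma\le\Gamma_{\max}$.

Now let $K\ge3$ and $\Gamma<\Gamma_{\max}$. Choose one target with $F<\Gamma$ and one with $F>\Gamma$.
For large $T$, the two chains end on opposite sides of the comparator sphere.
The endpoint of a chain is a continuous function of its directions, which range over the connected set $\Sph^T$.
So some chain ends on the sphere, where $d=0$.
\end{proof}

\end{document}
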